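# Reproducibility and accuracy of the bootstrap for general empirical measures

Claude

*Autonomous unpublished manuscript*

Running head: Reproducibility of the bootstrap.

**Abstract**

Consider an empirical process indexed by a countable class with integrable envelope. Compare laws by any separable class of 1-Lipschitz test functions that contains the norm and is stable under translations and dilations; the Wasserstein distance is an example. We show that the mean error of the half-sample bootstrap equals, up to a logarithmic factor, the mean distance between the bootstrap laws of two independent samples. This holds for every even sample size, with absolute constants and no assumption on entropy, dimension or limit laws. In this generality the logarithm cannot be removed. For uniformly bounded classes and paired half-sampling, one statistic estimates the largest error at sample sizes up to $n$, for every underlying law, within logarithmic factors and an additive term. For Efron's bootstrap, agreement between independent samples does not imply accuracy. However, on the scale of the expected norm of the process, Efron's bootstrap is consistent if and only if it agrees asymptotically with the uniform half-sample bootstrap of an independent sample.

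AMS 2020 subject classifications. Primary: 62G09, 60B12; secondary: 60E15, 62G15.

Key words and phrases: bootstrap, half-sampling, empirical processes, a posteriori error bounds.

**1. Introduction.** The bootstrap of Efron (1979) is used when a sampling distribution is unknown, so its error is unknown too. For a fixed, suitably measurable class of functions, Giné and Zinn (1990) proved that the bootstrapped empirical process has a Gaussian limit in probability exactly when the class satisfies the central limit theorem. Præstgaard and Wellner (1993) extended the sufficiency to exchangeable weights. Mammen (1992) showed that, for real linear statistics, the bootstrap works exactly when the normal approximation does. For rectangles in high dimension there are quantitative bounds; see Chernozhukov, Chetverikov and Kato (2017) and Lopes and Masini (2026). These results refer to the unknown law or to a special geometry of the class. We ask whether the data themselves can tell how accurate the bootstrap is, for a general class.

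Let $X_i$ be i.i.d. with law $P$ on $(S,\mathcal S)$, with empirical measures $P_n$. Let $\mathcal F$ be a countable class of measurable functions whose envelope is finite and $P$-integrable. In $\ell^\infty(\mathcal F)$ put

$$V_i=\delta_{X_i}-P,\qquad Z_n=\sum_{i=1}^nV_i=n(P_n-P),\qquad \nu_n=\mathcal L(Z_n).$$

For even $n$, a *half-sampling scheme* is a random vector $\sigma\in\{-1,1\}^n$, independent of the data, with $\sum\sigma_i=0$. If $\hat P_n$ is the empirical measure of $\{X_i:\sigma_i=1\}$, the bootstrap version of $Z_n$ is

$$R_n=n(\hat P_n-P_n)=\sum_{i=1}^n\sigma_i\delta_{X_i}=\sum_{i=1}^n\sigma_iV_i .$$

The *uniform* scheme selects a uniformly distributed half (see Wu (1990)). The *paired* scheme selects one observation from each consecutive pair, independently and uniformly (see McCarthy (1969)). Let $\mu_n$ be the conditional law of $R_n$ given the data. A prime on a random law denotes the same law computed from an independent sample.

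Let $d(\mu,\nu)=\sup_{h\in\mathcal H}|\int h\,d\mu-\int h\,d\nu|$, where $\mathcal H$ is a *test class*: a separable family of 1-Lipschitz functions, containing the norm and stable under translations and dilations (see Section 2). The error, the variability and the size of the bootstrap are

$$e_n=E\,d(\mu_n,\nu_n),\qquad v_n=E\,d(\mu_n,\mu_n'),\qquad w_n=E\|R_n\|. \tag{1.1}$$

Division by $n^{1/2}$ gives the usual normalization. We prove that, for every scheme, every test class and every even $n$,

$$\frac{v_n}{2}\le e_n\le v_n\Big(5+2\log_2\frac{2w_n}{v_n}\Big). \tag{1.2}$$

For some test classes the logarithm is needed.

The point of (1.2) is that $d(\mu_n,\mu_n')$ is a distance between two known, finitely supported measures. One would expect it to detect only the variability of the bootstrap, but it controls the bias as well. For classes with values in $[0,1]$, the paired scheme and $n$ divisible by 4, this leads to a statistic $\hat e_n$ of a single sample. With $e_n^*=\max\{e_m: m\le n,\ m\text{ even}\}$ and an absolute constant $C$, it satisfies

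$$\Pr\{\hat e_n<\beta e_n^*\}\le2\beta\quad(\beta>0),\qquad E\hat e_n\le C(1+e_n^*)\log^2n \tag{1.3}$$

for every $P$, $\mathcal F$ and $\mathcal H$.

The analogue of (1.2) is false for Efron's bootstrap. Its law $\mu_n^E$ can be asymptotically nonrandom and still overestimate the norm by a factor of two. Nevertheless its consistency has an observable criterion. Let $P$, $\mathcal F$ and $\mathcal H$ depend on $n$, and let $E\|Z_n\|=O(a_n)$. Then, with the uniform scheme,

$$E\,d(\mu_n^E,\nu_n)=o(a_n)\iff E\,d(\mu_n^E,\mu_n')=o(a_n). \tag{1.4}$$

On this scale, uniform half-sampling is consistent whenever Efron's bootstrap is, and not conversely.

The idea of judging a bootstrap by its stability is not new. It appears in Efron (1992) and in the diagnostics of Beran (1997). Götze and Račkauskas (2001) and Bickel and Sakov (2008) choose a resample size by comparing bootstrap laws, with asymptotic justifications under assumptions on the statistic. Among finite-sample results, Arlot, Blanchard and Roquain (2010) justify resampled quantiles for Gaussian or bounded symmetric vectors. Maillard and Saumard (2026) bound the norm of the error of the sample mean by a bootstrap statistic, up to constants and remainders. Romano and Wolf (2000) and Austern and Mackey (2022) correct the normal approximation for a bounded real mean by using the data. We know of no earlier two-sided, observable bound on the error of the bootstrap law for general classes.

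The proof of (1.2) starts from the near independence of the sum and the difference of two half-samples, as in Kac's (1939) characterization of the normal law. We use that $d$ is an ideal metric in the sense of Zolotarev (1976), and iterate as in Hyers (1941). The logarithm is the one familiar from Zygmund's (1945) smooth functions and Gajda's (1991) example on approximate additivity. For (1.3) we adapt the stopping argument of Hoffmann-Jørgensen (1974). The proof of (1.4) uses Poissonization and the $L_{2,1}$ multiplier argument, as Giné and Zinn (1990) do. It also absorbs summands into a Gaussian by a transport inequality, as Zhai (2018) does.

Sections 2, 3 and 4 prove (1.2), (1.3) and (1.4) respectively. Section 5 contains the two counterexamples.

**2. The half-sample bootstrap.** Let $B$ be a closed subspace of $\ell^\infty(\mathcal F)$ containing $P$ and all $\delta_s$, $s\in S$, with the $\sigma$-algebra generated by the coordinates. Integrable variables in a separable Banach space are covered by taking for $\mathcal F$ a countable norming set of functionals. All laws below satisfy $w(\mu):=\int\|x\|\,d\mu<\infty$.

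A *test class* is a family $\mathcal H$ of measurable functions on $B$ such that:

(H1) each $h\in\mathcal H$ is 1-Lipschitz, and $\|\cdot\|\in\mathcal H$;

(H2) if $h\in\mathcal H$, $t\in B$ and $c\ne0$, then $x\mapsto|c|^{-1}h(t+cx)$ belongs to $\mathcal H$;

(H3) each $h\in\mathcal H$ is the pointwise limit of a sequence from a fixed countable subset of $\mathcal H$.

Condition (H3) only serves to make the random distances measurable, and it is automatic if $B$ is separable. In that case examples include all 1-Lipschitz functions, the convex ones, and the distances $(\|x-t\|-r)_+$ to balls. For finite $\mathcal F$ one may take the distances to rectangles. For $B=\ell^\infty(\mathcal F)$ one may take the pointwise limits of sequences of 1-Lipschitz functions of finitely many coordinates.

Conditions (H1) and (H2) give

$$d(\mu*\lambda,\tilde\mu*\tilde\lambda)\le d(\mu,\tilde\mu)+d(\lambda,\tilde\lambda), \tag{2.1}$$

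$$d(\mathcal L(cU),\mathcal L(c\tilde U))=|c|\,d(\mathcal L(U),\mathcal L(\tilde U)), \tag{2.2}$$

$$\big|E\|U\|-E\|\tilde U\|\big|\le d(\mathcal L(U),\mathcal L(\tilde U))\le E\|U-\tilde U\|. \tag{2.3}$$

By Jensen's inequality,

$$w(\mu)\le w(\mu*\lambda)\quad\text{if }\lambda\text{ is centered.} \tag{2.4}$$

Fix an even $n$ and a scheme. Put

$$\pi_c=\mathcal L\big(c(V_1+\dots+V_{n/2})\big),\qquad s_c=\pi_c*\pi_{-c}=s_{-c}.$$

Powers of laws are convolution powers. Thus $\nu_n=\pi_1^2$, while the unconditional law of $R_n$ is $s_1$.

**2.1. Lemma.** We have $E\,d(\mu_n,s_1)\le v_n$ and, for all $c\neq0$,

$$d\big(\pi_c,\ \pi_{c/2}^2*s_{c/2}\big)\le|c|v_n/2. \tag{2.5}$$

**Proof.** The first claim follows from $\int h\,ds_1=E\int h\,d\mu_n'$. For the second, observe that

$$Z_n+R_n=2\sum_{i:\sigma_i=1}V_i$$

has law $\pi_2$. Given the data, $Z_n$ is a constant, so $h(Z_n+\cdot)\in\mathcal H$ for each $h\in\mathcal H$. Hence

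$$\Big|\int h\,d\pi_2-\int h\,d(\pi_1^2*s_1)\Big|=\Big|E\int h(Z_n+y)\,(\mu_n-s_1)(dy)\Big|\le E\,d(\mu_n,s_1)\le v_n.$$

This is (2.5) for $c=2$, and (2.2) gives the general case. □

For $v,w\ge0$ define

$$\Psi(v,w)=\inf_{i=0,1,2,\dots}\big[(2i+3)v+2^{1-i}w\big].$$

This function is concave, positively homogeneous and nondecreasing in each variable. It tends to zero when $v\to0$ and $w$ stays bounded.

**2.2. Theorem.** Let $\mathcal F$ be countable with finite, integrable envelope. For every even $n$, every half-sampling scheme and every test class,

$$\frac{v_n}2\le e_n\le\Psi(v_n,w_n)\le v_n\Big(5+2\log_2\frac{2w_n}{v_n}\Big),$$

where the last expression is read as $0$ if $v_n=0$.

**Proof.** The first inequality is the triangle inequality.

Put $A_j^\pm=(\pi_{\pm2^{-j}})^{2^j}$. Apply (2.5) with $c=\pm2^{-j}$ and take $2^j$-th powers. By (2.1),

$$d\big(A_j^\pm,\ A_{j+1}^\pm*(s_{2^{-j-1}})^{2^j}\big)\le v_n/2 .$$

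By induction, $d(\pi_{\pm1},A_J^\pm*\lambda_J)\le Jv_n/2$, where $\lambda_J$ is the convolution of the laws $(s_{2^{-j-1}})^{2^j}$, $0\le j<J$. The law $\lambda_J$ is the same for both signs. Therefore

$$d(\nu_n,s_1)\le d(\pi_1,\pi_{-1})\le Jv_n+d(A_J^+,A_J^-)\le Jv_n+2w(A_J^+). \tag{2.6}$$

The law $A_J^+$ is that of an average of $2^J$ independent centered vectors. In a general normed space such averages have no uniform rate of decay, but (2.5) supplies one. Let

$$u_i=w\big((s_{4^{-i}})^{4^i}\big)=w(A_{2i}^+*A_{2i}^-).$$

Then $u_0=w_n$, and $w(A_{2i}^+)\le u_i$ by (2.4). Convolving (2.5) for $c$ with (2.5) for $-c$ gives

$$d(s_c,s_{c/2}^4)\le|c|v_n .$$

Take $c=4^{-i}/2$ and then $4^i$-th powers. The resulting laws are within $v_n/2$ of each other, and their mean norms are $u_i/2$ and $u_{i+1}$. By (2.3), $u_{i+1}\le(u_i+v_n)/2$. Hence $u_i\le2^{-i}w_n+v_n$.

Now Lemma 2.1 and (2.6) with $J=2i$ yield

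$$e_n\le v_n+d(s_1,\nu_n)\le(2i+3)v_n+2^{1-i}w_n ,$$

which proves the second inequality.

Finally, $v_n\le2w_n$ by (2.3). If $v_n>0$, the least $i\ge0$ with $2^{-i}w_n\le v_n$ satisfies $i\le\log_2(2w_n/v_n)$. This gives the last inequality. □

**2.3. Remark.** If $V_1$ is symmetric, then $s_1=\nu_n$ and trivially $e_n\le v_n$. The content of the theorem is that a reproducible bootstrap forces the empirical process to be nearly symmetric, however skewed the observations are.

**3. Estimating the error from one sample.** Theorem 2.2 concerns the expectation $v_n$. A single observed distance might fall far below its expectation. We prevent this by taking a maximum over initial segments of the sample. Write $[m]=\{1,\dots,m\}$.

**3.1. Lemma.** Let $U_1,\dots,U_\ell$ be i.i.d. For $I\subset[\ell]$ let $D(I)=D_{|I|}((U_i)_{i\in I})$, where the $D_m$ are nonnegative symmetric measurable functions. Suppose that $D(\emptyset)=0$, $D(\{i\})\le b$, and $D(I\cup J)\le D(I)+D(J)$ for disjoint $I,J$. Let $M=\max_{m\le\ell}D([m])$. Then

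$$EM\cdot\Pr\{M\le t\}\le t+b\qquad(t\ge0), \tag{3.1}$$

$$\Pr\{M>t\}\le\frac2t\sum_{s=1}^\ell\frac{ED([s])}{s+1}\qquad(t>0). \tag{3.2}$$

In particular, $\Pr\{M+b<\beta EM\}\le\beta$ for all $\beta>0$.

**Proof.** Let $\tau$ be the first $m$ with $D([m])>t$. On $\{\tau=m\}$, subadditivity gives

$$M\le t+b+\max_{m\le k\le\ell}D([k]\setminus[m]).$$

The last maximum is independent of $\{\tau=m\}$ and has expectation at most $EM$. If there is no such $m$, then $M\le t$. So $EM\le t+b+\Pr\{M>t\}EM$. Since $EM\le b\ell<\infty$, this is (3.1). The final assertion follows on taking $t=\beta EM-b$ when this number is positive, and is trivial otherwise.

For (3.2), let $\mathcal E_m$ be the $\sigma$-algebra of events determined by $U_1,\dots,U_\ell$ and invariant under permutations of $U_1,\dots,U_m$. Average the inequality $D([m])\le D(I)+D([m]\setminus I)$ over subsets $I\subset[m]$ of size $s$, and then over $s=0,\dots,m$. This gives

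$$D([m])\le\frac2{m+1}\sum_{s=1}^mE\big[D([s])\mid\mathcal E_m\big]\le2E\Big[\sum_{s=1}^\ell\frac{D([s])}{s+1}\,\Big|\,\mathcal E_m\Big].$$

The right side is a reverse martingale in $m$, and Doob's inequality applies. □

For the rest of this section we use the paired scheme and take $n=4\ell$. Let $Y_i=\delta_{X_{2i-1}}-\delta_{X_{2i}}$, so that $R_n=\sum_{i\le2\ell}\varepsilon_iY_i$ for a Rademacher sequence $\{\varepsilon_i\}$. The subscript $\varepsilon$ indicates that the data are held fixed. Define

$$\Delta_n=\max_{m\le\ell}\ d\Big(\mathcal L_\varepsilon\Big(\sum_{i\le m}\varepsilon_iY_{2i-1}\Big),\ \mathcal L_\varepsilon\Big(\sum_{i\le m}\varepsilon_iY_{2i}\Big)\Big),\qquad W_n=E_\varepsilon\|R_n\|,$$

$$\hat e_n=\Psi(2\Delta_n+4,\ W_n+1).$$

These statistics do not involve $P$. We compare $\hat e_n$ with

$$e_n^*=\max_{m\le n,\ m\text{ even}}e_m\qquad\text{and}\qquad\bar e_n=\sum_{s=1}^{\ell}\frac{e_{2s}}{s+1}\le e_n^*\log n .$$

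**3.2. Theorem.** Let $\mathcal F$ be a countable class of measurable functions with values in $[0,1]$. For the paired scheme, every test class, every $P$ and every $n$ divisible by 4:

(a) $\Pr\{\hat e_n<\beta e_n^*\}\le2\beta$ for all $\beta>0$;

(b) $E\hat e_n\le\Psi(32\bar e_n+12,\ w_n+1)\le C(1+e_n^*)\log^2n$, with $C$ absolute.

**Proof.** We have $\|Y_i\|\le1$. By (2.1) and (2.3), Lemma 3.1 applies to $M=\Delta_n$ with $b=2$, the $U_i$ being consecutive quadruples of observations. Here $ED([s])=v_{2s}$. The lemma also applies, with $b=1$, to $D(I)=E_\varepsilon\|\sum_{i\in I}\varepsilon_iY_i\|$, $I\subset[2\ell]$. In that case $M=W_n$ by (2.4).

A sample of even size $m\le n$ splits into two groups of at most $\ell$ pairs. So $v_m\le2E\Delta_n$ by (2.1). Also $w_m\le w_n$. Theorem 2.2 gives

$$e_n^*\le\Psi(2E\Delta_n,w_n). \tag{3.3}$$

Outside an event of probability at most $2\beta$, both $\Delta_n+2\ge\beta E\Delta_n$ and $W_n+1\ge\beta w_n$. Then $\hat e_n\ge\beta e_n^*$ by (3.3), which proves (a).

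By (3.2) and $v_{2s}\le2e_{2s}$, we have $\Pr\{\Delta_n\le8\bar e_n\}\ge1/2$. So (3.1) gives

$$E\Delta_n\le16\bar e_n+4. \tag{3.4}$$

The first inequality in (b) follows from the concavity of $\Psi$. For the second, use $w_n+1\le n$ and take $i=\lceil\log_2n\rceil$ in the definition of $\Psi$. □

**3.3. Remark.** Fix $P$, $\mathcal F$ and $\mathcal H$ as in Theorem 3.2, and suppose $w_n=O(n^{1/2})$. Then no logarithm is lost: $e_n=o(n^{1/2})$ if and only if $n^{-1/2}\hat e_n\to0$ in probability. One direction follows from (b), because $e_n=o(n^{1/2})$ implies $\bar e_n=o(n^{1/2})$. The other follows from (a) with $\beta=1/4$.

Some control of the envelope is needed for (a), for the reason found by Bahadur and Savage (1956). A rare, very large value can make $e_n$ arbitrarily large while seldom appearing in the sample.

Theorem 3.2 can be used to correct the bootstrap quantile. Let $c_n(\alpha)=\inf\{r\ge0:\nu_n(\|x\|>r)\le\alpha\}$, and define $\hat c_n(\alpha)$ in the same way from $\mu_n$. Both are taken to be $\infty$ for $\alpha\le0$. Given $\alpha\in(0,1)$ and a deterministic resolution $\lambda>0$, put

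$$\hat\eta=(\hat e_n/\lambda)^{1/4},\qquad \hat r_n=\hat c_n(\alpha-5\hat\eta)+\lambda\hat\eta .$$

**3.4. Corollary.** In the setting of Theorem 3.2, suppose $\mathcal H$ contains $(\|x\|-r)_+$ for all $r\ge0$. Then, for every $P$,

$$\Pr\{n\|P_n-P\|\le\hat r_n\}\ge1-\alpha .$$

Moreover, let $P,\mathcal F,\mathcal H,\lambda$ depend on $n$, with $\Psi(\bar e_n+1,w_n+1)=o(\lambda)$. Then for each $\theta\in(0,\alpha)$,

$$\Pr\{\hat r_n\le c_n(\alpha-\theta)+\theta\lambda\}\to1 .$$

**Proof.** Integrating $(\|x\|-r)_+-(\|x\|-r-u)_+$ gives, for $r\ge0$ and $u>0$,

$$\nu_n(\|x\|>r+u)\le\mu_n(\|x\|>r)+2d(\mu_n,\nu_n)/u. \tag{3.5}$$

The same holds with $\mu_n$ and $\nu_n$ interchanged. If $e_n=0$, then $\hat c_n=c_n$ a.s. and the coverage is clear. Otherwise put $\eta=(e_n/\lambda)^{1/3}$.

If $5\eta\ge\alpha$, then $\hat r_n<\infty$ implies $\hat e_n<(\alpha/5)e_n$. This has probability at most $2\alpha/5$.

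Suppose $5\eta<\alpha$. By Theorem 3.2(a) and Markov's inequality, with probability at least $1-3\eta$ we have $\hat\eta\ge\eta$ and $d(\mu_n,\nu_n)\le\lambda\eta^2$. On this event, (3.5) with $u=\lambda\eta$ gives

$$c_n(\alpha-3\eta)\le\hat c_n(\alpha-5\eta)+\lambda\eta\le\hat r_n .$$

So the probability of noncoverage is at most $3\eta+(\alpha-3\eta)=\alpha$.

Under the last hypothesis, Theorem 3.2(b), (3.3) and (3.4) show that $\hat\eta$ and $d(\mu_n,\nu_n)/\lambda$ tend to zero in probability. Apply the interchanged form of (3.5) with $r=c_n(\alpha-\theta)$ and $u=\theta\lambda/2$. □

**4. Efron's bootstrap.** Let $J_1,J_2,\dots$ be independent, uniform on $[n]$ and independent of the data. Efron's version of $Z_n$ is

$$R_n^E=\sum_{l=1}^nV_{J_l}-Z_n,$$

and $\mu_n^E$ is its conditional law. In this section $n\to\infty$ through even integers, and $P,\mathcal F,\mathcal H$ and the underlying spaces may depend on $n$. The classes need not be bounded. The quantities $\mu_n,e_n,v_n,w_n$ refer to the uniform scheme.

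We use Talagrand's (1996) transport inequality: a real variable $U$ can be coupled with a standard normal $g'$ so that $E(U-g')^2$ is at most twice the relative entropy of $\mathcal L(U)$ with respect to $N(0,1)$. That entropy is at most the $\chi^2$-divergence.

**4.1. Proposition.** Let $a_n>0$. If $E\|Z_n\|+E\|R_n^E\|=O(a_n)$ and $E\,d(\mu_n^E,(\mu_n^E)')=o(a_n)$, then $v_n=o(a_n)$.

**Proof.** Rescaling the $V_i$, we may assume that $E\|Z_n\|\le1$, $E\|R_n^E\|\le1$ and $E\,d(\mu_n^E,(\mu_n^E)')\to0$. We must show that $v_n\to0$. Below, $C$ denotes absolute constants, and limits in $n$ are taken with all other parameters fixed.

For sequences of random laws write $\lambda\approx\tilde\lambda$ if $E\,d(\lambda,\tilde\lambda)\to0$. Call $\lambda$ *reproducible* if $\lambda\approx\lambda'$. By the triangle inequality, $\lambda$ is reproducible if there are reproducible $\tilde\lambda$ with $\limsup E\,d(\lambda,\tilde\lambda)$ arbitrarily small.

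For a real variable $a$ and $I\subset[n]$, let

$$N_I(a)=E\Big\|\sum_{i\in I}a_iV_i\Big\|,\qquad N(a)=N_{[n]}(a).$$

Here the $a_i$ are i.i.d. copies of $a$. The set $I$ may be random, and $I$, $\{a_i\}$ and the data are independent. By (2.4), $N_I(a)$ increases with $I$. Also

$$N_I(a)\le2N_I(b)\quad\text{if }|a|\text{ is stochastically smaller than }|b|. \tag{4.1}$$

To see this, couple so that $a_i=(\theta_i-\theta_i')b_i$ with $\theta_i,\theta_i'\in[0,1]$, and condition on the multipliers and on $I$. The convex function $\theta\mapsto E\|\sum_I\theta_ib_iV_i\|$ attains its maximum over $[0,1]^I$ at a vertex, hence at $(1,\dots,1)$ by (2.4).

Let $g$ be standard normal. Let $\gamma_I(s)$ be the conditional law of $s^{1/2}\sum_{i\in I}g_iV_i$, and put $\gamma_I=\gamma_I(1)$. Note that $\gamma_I(s)*\gamma_I(t)=\gamma_I(s+t)$.

*Step 1: $\gamma_{[n]}$ is reproducible.* For an integer $K\ge1$, let $\xi_K$ be a Poisson variable of mean $K$, centered and divided by $K^{1/2}$. Put $\xi=\xi_1$.

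The conditional law of $K^{-1/2}(\sum_{l\le Kn}V_{J_l}-KZ_n)$ is a rescaled $K$-th power of $\mu_n^E$, so it is reproducible. Replace the upper limit $Kn$ by an independent Poisson variable $T$ of mean $Kn$. The conditional law becomes that of $\sum_i\xi_{K,i}V_i$.

Centering the draws at $Z_n/n$, grouping them in blocks of $n$ and using (2.4), we get

$$E\Big\|\sum_{l\le q}V_{J_l}\Big\|\le(1+q/n)E\|R_n^E\|+(q/n)E\|Z_n\| .$$

Since $E|T-Kn|=o(n)$, the replacement changes the vector by at most $K^{-1/2}+o(1)$ in expected norm. In particular $N(\xi)\le2+o(1)$, so $N(2+\xi)\le4+o(1)$.

For integers $j\ge1$ we have $\Pr\{2+\xi>j\}\ge e^{-1}j^{-j}$. Hence $|g|$ is stochastically smaller than $2(2+\xi)$, and $\limsup N(g)\le C$.

Couple $\xi_K$ and $g$ so that $\xi_K-g\to0$ in probability as $K\to\infty$. Fix $\theta>0$. We claim that for all large $K$,

$$\Pr\{|\xi_K-g|>\theta j\}\le e^{-1}j^{-j}\qquad\text{for all integers }j\ge1. \tag{4.2}$$

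Let $u=(2/\theta)\log j$ and $K\ge64/\theta^2$. Then

$$\log Ee^{\pm2u\xi_K}\le2u^2e^{2u/\sqrt K}\le2u^2\sqrt j .$$

By the Cauchy–Schwarz and Markov inequalities, the left side of (4.2) is at most $2\exp(-2j\log j+2u^2\sqrt j)$. This proves (4.2) for $j\ge j_0(\theta)$. Convergence in probability handles the remaining $j$.

Thus $|\xi_K-g|$ is stochastically smaller than $\theta(2+\xi)$, and $\limsup N(\xi_K-g)\le8\theta$ by (4.1). So $\gamma_{[n]}$ is within mean distance $8\theta+K^{-1/2}+o(1)$ of a reproducible law. This completes Step 1.

*Step 2: passage to blocks.* Let $I\subset[n]$ be deterministic. Replacing only the observations in $I$ by independent copies gives another i.i.d. sample. Comparing both samples with a third, independent one, we obtain

$$\gamma_I*\gamma_{I^c}\approx\gamma_I'*\gamma_{I^c}.$$

We now cancel the common factor. Put $\lambda=\gamma_{I^c}(1/K)$. By (2.2), $\gamma_I(1/K)*\lambda\approx\gamma_I'(1/K)*\lambda$. Use this to replace the $K$ factors of $\gamma_I=\gamma_I(1/K)^K$ one at a time, keeping the same single factor $\lambda$ throughout. We get $\gamma_I*\lambda\approx\gamma_I'*\lambda$. Since $\limsup Ew(\lambda)\le CK^{-1/2}$ and $K$ is arbitrary, $\gamma_I$ is reproducible.

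Fix $m$ and choose disjoint blocks $I_1,\dots,I_m$ of size $\lfloor n/m\rfloor$. Write $\Gamma(s)=\gamma_{I_1}(s)$. The blocks are independent samples of equal size, so

$$\gamma_{I_l}(s)\approx\Gamma(s)\qquad\text{for all fixed }l\text{ and }s. \tag{4.3}$$

Hence $\Gamma(m)\approx\gamma_{I_1\cup\dots\cup I_m}$. Comparing mean norms gives

$$\limsup N_{I_1}(g)\le Cm^{-1/2}. \tag{4.4}$$

*Step 3: multipliers on a block.* Let $I$ be a random set with $E|I|\le\alpha n$, where $0<\alpha\le1$. Split it into groups of size at most $\lfloor n/m'\rfloor$, where $m'=\lfloor1/\alpha\rfloor$. The expected number of groups needed is at most $2+o(1)$. So (4.4) gives

$$\limsup N_I(g)\le C\alpha^{1/2},\qquad\limsup N_I(1)\le C\alpha^{1/2}. \tag{4.5}$$

The second bound uses $E|g|\,N_I(1)\le N_I(|g|)\le2N_I(g)$.

We claim that every subgaussian variable $a$ satisfies

$$\limsup N_{I_1}(a)\le Cm^{-1/2}\|a\|_3 . \tag{4.6}$$

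Choose $A$ such that $\Pr\{|a|>t\}/\Pr\{A|g|>t\}\to0$ as $t\to\infty$. Given $\alpha\in(0,1)$, choose $t_0$ so that this ratio is at most $\alpha$ for $t\ge t_0$. Then $|a|1_{\{|a|>t_0\}}$ is stochastically smaller than $A|g|$ times an independent Bernoulli variable of mean $\alpha$. By (4.1) and (4.5), its contribution to (4.6) is at most $CA\alpha^{1/2}$.

For the remaining part, write

$$a1_{\{|a|\le t_0\}}=\int_0^{t_0}\big(1_{\{t<a\le t_0\}}-1_{\{-t_0\le a<-t\}}\big)\,dt .$$

Each indicator selects a random subset of $I_1$ of expected size at most $n\Pr\{|a|>t\}/m$. The sum over this subset has expected norm at most 1. By (4.5) and the reverse Fatou lemma, the contribution is at most

$$Cm^{-1/2}\int_0^\infty(\Pr\{|a|>t\})^{1/2}dt\le3Cm^{-1/2}\|a\|_3 .$$

Letting $\alpha\to0$ proves (4.6).

*Step 4: passage to signs.* Let $\varepsilon$ be a Rademacher variable independent of $g$. For $L\ge1$ put $r=(L^2+1)^{-1/2}$ and $U=r(\varepsilon+Lg)$.

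The monic Hermite polynomials satisfy $EH_k(U)=r^kEH_k(\varepsilon)$, which vanishes for $k=1,2,3$. The density of $U$ with respect to $N(0,1)$ is bounded. So its $\chi^2$-divergence is the convergent series

$$\sum_{k\ge4}r^{2k}(EH_k(\varepsilon))^2/k!=O(r^8)\qquad(L\to\infty).$$

By the transport inequality, there is a coupling in which

$$\eta_L=\varepsilon+Lg-(L^2+1)^{1/2}g'$$

satisfies $\|\eta_L\|_2=O(L^{-3})$. The variable $\eta_L$ is subgaussian and $\|\eta_L\|_8=O(L)$. By Hölder's inequality,

$$\|\eta_L\|_3\le\|\eta_L\|_2^{5/9}\|\eta_L\|_8^{4/9}=O(L^{-11/9}).$$

Let $\rho_I$ be the conditional law of $\sum_{i\in I}\varepsilon_iV_i$. The mean distance between $\rho_{I_l}*\gamma_{I_l}(L^2)$ and $\gamma_{I_l}(L^2+1)$ is at most $N_{I_l}(\eta_L)$. So (4.3) and (4.6) give

$$\limsup E\,d\big(\rho_{I_l}*\Gamma(L^2),\ \Gamma(1)*\Gamma(L^2)\big)\le Cm^{-1/2}L^{-11/9}.$$

Apply this successively for $l=1,\dots,m$, keeping a single factor $\Gamma(L^2)$. Then remove that factor from both sides, at cost at most $CLm^{-1/2}$ by (4.4). The fewer than $m$ observations outside the blocks are negligible by (4.5). Thus

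$$\limsup E\,d(\rho_{[n]},\Gamma(m))\le C\big(m^{1/2}L^{-11/9}+Lm^{-1/2}\big).$$

For $m=\lceil L^{20/9}\rceil$ the right side is $O(L^{-1/9})$. Since $\Gamma(m)$ is reproducible, so is $\rho_{[n]}$.

Finally, reverse $|\sum\varepsilon_i|/2$ of the majority signs, chosen uniformly. The resulting signs follow the uniform half-sampling scheme. The set of reversed signs is independent of the data and has expected size at most $n^{1/2}$. So $\mu_n\approx\rho_{[n]}$ by (4.5), and $v_n\to0$. □

**4.2. Theorem.** For each even $n$, let $P$ be a law, $\mathcal F$ a countable class with finite, integrable envelope, and $\mathcal H$ a test class. Suppose $E\|Z_n\|=O(a_n)$, with $a_n>0$. For the uniform scheme the following are equivalent:

(a) $E\,d(\mu_n^E,\nu_n)=o(a_n)$;

(b) $b_n:=E\,d(\mu_n^E,\mu_n')=o(a_n)$.

Either one implies $e_n=o(a_n)$. Moreover, for every even $n$,

$$E\,d(\mu_n^E,\nu_n)\le b_n+2\Psi(b_n,E\|Z_n\|). \tag{4.7}$$

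**Proof.** Comparing two independent half-sample laws with the Efron law of a third sample gives $v_n\le2b_n$. Also $w_n\le2w(\pi_1)\le2E\|Z_n\|$. The left side of (4.7) is at most $b_n+e_n$, so (4.7) follows from Theorem 2.2. This proves (b) $\Rightarrow$ (a).

If (a) holds, then (2.3) and the triangle inequality give the hypotheses of Proposition 4.1. So $v_n=o(a_n)$, and $e_n=o(a_n)$ by Theorem 2.2. Since $b_n\le E\,d(\mu_n^E,\nu_n)+e_n$, (b) follows. □

**5. Two counterexamples.** In both examples $P$ is uniform on $S=[N]$, and $B=\mathbf R^N$ with a norm to be specified. The $\delta_s$ are the coordinate vectors, and $\mathcal F$ is a countable norming set. We choose $N$ last, as large as needed. Samples with ties then contribute arbitrarily little to every expectation below, because their probability tends to zero and the norms involved are bounded independently of $N$. We therefore compute on samples without ties. We write $E^*$ for expectation given the sample.

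The first example shows that the logarithm in Theorem 2.2 is of the right order.

**5.1. Example.** Let $n$ be even and $n^{-1/2}\le\eta\le e^{-2}$. For the Euclidean norm and large $N$, there is a test class for which the paired scheme satisfies

$$w_n\le\sqrt n,\qquad v_n\le C\eta\sqrt n,\qquad e_n\ge\tfrac1{12}\,\eta\sqrt n\,\log(1/\eta),$$

with $C$ absolute.

**Proof.** The bound on $w_n$ follows from $E\|R_n\|^2\le n$. Define

$$\zeta(t)=\frac12\int_0^t\log(1+u^2/\eta^2)\,du,\qquad\varphi(t)=t^2+\eta\zeta(t).$$

The function $\zeta$ is odd, and $\zeta(1)\ge\log(1/\eta)-1\ge\frac12\log(1/\eta)$. For $c>0$,

$$|\zeta(t+c)+\zeta(t-c)-2\zeta(t)|\le\int_0^c\Big|\log\Big|\frac{t+u}{t-u}\Big|\Big|\,du\le Cc. \tag{5.1}$$

The last bound holds because $\log|(1+u)/(1-u)|$ is locally integrable, and bounded near $0$ and near $\infty$.

Since $3/2\le\varphi''\le5/2$, we have $3t^2/4\le\varphi(t)\le5t^2/4$ and $|\varphi'(t)|\le5|t|/2$. Consequently

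$$h(x)=\frac12\Big(n+\sum_j\varphi(x_j)\Big)^{1/2}$$

is 1-Lipschitz. Let $\mathcal H$ be generated from $h$ and the norm by the operations in (H2).

Fix $t\in\mathbf R^N$ and $c\ne0$. Put

$$Q=4h(t+cR_n)^2,\qquad A=n+\sum_j\varphi(t_j)+nc^2 .$$

The number $A$ does not depend on the sample. The coordinates of $R_n$ are symmetric signs at the $n$ sample points and vanish elsewhere. So (5.1) gives $|E^*Q-A|\le C\eta n|c|$. Also

$$Q-E^*Q=\sum_j(R_n)_j\,\frac{\varphi(t_j+c)-\varphi(t_j-c)}2 ,$$

whose conditional variance is at most $25c^2(\|t\|^2+nc^2)\le36c^2A$. Therefore

$$E^*|Q^{1/2}-A^{1/2}|\le A^{-1/2}E^*|Q-A|\le|c|\,(6+C\eta\sqrt n).$$

In the same way, $E^*\big|\|t+cR_n\|-(\|t\|^2+nc^2)^{1/2}\big|\le3|c|$. Dividing by $|c|$ and using $\eta\sqrt n\ge1$ gives the bound on $v_n$.

Since $\zeta$ is odd, $2h(R_n)=(2n)^{1/2}$. As $N\to\infty$, $2h(Z_n)\to(2n+n\eta\zeta(1))^{1/2}$. Because $\eta\zeta(1)\le1/4$, for large $N$ we get

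$$e_n\ge Eh(Z_n)-Eh(R_n)\ge\eta\sqrt n\,\zeta(1)/6 .\qquad□$$

The second example shows that in Theorem 4.2(b) one cannot replace $\mu_n'$ by $(\mu_n^E)'$. Its norm detects the rare large multiplicities in Efron's resample, but hardly depends on where they occur.

**5.2. Example.** Let $0<\epsilon<1/10$. For all large $n$ there are $N$ and a norm such that, for $\mathcal H=\{(\|\cdot-t\|-r)_+:t\in B,\ r\ge0\}$,

$$E\,d(\mu_n^E,(\mu_n^E)')\le5\epsilon,\qquad\big|E\|R_n^E\|-1\big|\le3\epsilon,\qquad E\|Z_n\|\le\tfrac12+\epsilon .$$

**Proof.** A Poisson variable of any fixed positive mean has $L_p$ norm asymptotic to $p/(e\log p)$. For the upper bound, use $x^p\le(p/(eu))^pe^{ux}$ with $u=\log(p/\log p)$. For the lower bound, use the single value $\lfloor p/\log p\rfloor$.

Let $\xi,\xi'$ be independent centered Poisson variables of variance 1, and let $m_p=\|\xi\|_p$. Choose $\gamma>0$ with $6(e^{2\gamma}-1)\le\epsilon$. Choose $p_0$ so that, for $p\ge p_0$,

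$$\big\||\xi|+|\xi'|\big\|_p\le e^\gamma m_p,\qquad p/m_p\le3\log p,\qquad24/\sqrt p\le\epsilon,\qquad m_p\ge4 .$$

Then choose an integer $L>p_0$ with $(p_0/L)^\gamma\le\epsilon$ and $2^{-1/L}(1-3/m_L)\ge1-\epsilon$. For $p\in[L]$ put $\kappa_p=(p/L)^\gamma$, and define

$$|x|_p=\Big(\frac1n\sum_{j\le N}|x_j|^p\Big)^{1/p},\qquad T(x)=\max_{p\in[L]}\frac{\kappa_p|x|_p}{m_p},\qquad\|x\|=\max\big\{\tfrac12|x|_2,\ T(x)\big\}.$$

We have $|Z_n|_2\le1$ and $|Z_n|_p\le2$. Since $m_p\ge m_1=2/e$, it follows that $\|Z_n\|\le1/2$.

Put $\Phi(t)=\max\{\frac12(|t|_2^2+1)^{1/2},\,T(t),\,1\}$. This function does not depend on the sample, and $\Phi(0)=1$. So it suffices to prove that, for large $n$ and uniformly in $N$,

$$\sup_tE^*\big|\,\|t+R_n^E\|-\Phi(t)\big|\le2\epsilon. \tag{5.2}$$

*Reduction to moments.* Let $\Xi$ have independent copies of $\xi$ at the sample points and zeros elsewhere. Couple it with $R_n^E$ by Poissonizing the number of draws. At a given sample point the two vectors differ with probability tending to zero, and all moments of the difference stay bounded. Hence $E^*|R_n^E-\Xi|_p^p\to0$ for each $p$.

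Let $G_p=|t+\Xi|_p^p$ and $y_p=(E^*G_p)^{1/p}$. With sums over the sample points, and positive constants depending only on $p$,

$$\operatorname{Var}^*G_p\le C_pn^{-2}\sum(1+|t_j|)^{2p-2},\qquad y_p^p\ge c_pn^{-1}\sum(1+|t_j|)^p .$$

For $p\ge2$ we have $2p-2\ge p$, and these bounds give

$$E^*|G_p^{1/p}-y_p|\le y_p^{1-p}E^*|G_p-y_p^p|\le C_p'n^{-1/p}.$$

For $p=1$ the bound is $n^{-1/2}$. Also $y_2^2=|t|_2^2+1$. With $\tau_p=\kappa_py_p/m_p$, (5.2) will therefore follow from

$$\Big|\max\big\{\tfrac12y_2,\ \max_p\tau_p\big\}-\Phi(t)\Big|\le\epsilon. \tag{5.3}$$

*Lower bound in (5.3).* Jensen's inequality gives $\max_p\tau_p\ge T(t)$. If $|t|_2>2$, then $y_2/2>1$. If $|t|_2\le2$, then $|t_j|\le3$ for at least half of the sample points. In that case $y_L\ge2^{-1/L}(m_L-3)$, so $\tau_L\ge1-\epsilon$.

*Upper bound in (5.3).* Let $M=\max\{T(t),1\}$. We show that $\tau_p\le M+\epsilon$ for every $p\in[L]$. For $p\le p_0$, Minkowski's inequality gives $\tau_p\le T(t)+\kappa_p\le M+\epsilon$.

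Let $p>p_0$. For $q<p$ let $z_q$ be the average of $|t_j|^q$ over the sample points, with $z_0=1$, and let $z_p=|t|_p^p$. Then

$$y_p^p\le\sum_{q=0}^p\binom pq z_q\,E|\xi|^{p-q}. \tag{5.4}$$

Suppose $M\le6$. Since $M/\kappa_p\ge1$ and $(p/q)^{\gamma q}\le e^{\gamma p}$ for $1\le q\le p$, the definition of $T$ gives $z_q\le(M/\kappa_p)^pe^{\gamma p}E|\xi|^q$. This also holds for $q=0$. So (5.4) yields

$$\tau_p\le Me^\gamma\big\||\xi|+|\xi'|\big\|_p/m_p\le Me^{2\gamma}\le M+\epsilon .$$

Suppose $M>6$, and put $b=Mm_p/\kappa_p$. By Hölder's inequality, $z_q\le b^q$. So (5.4) yields

$$y_p^p\le E(b+|\xi|)^p\le b^pe^{\Lambda(p/b)},\qquad\text{where }\Lambda(u)=\log Ee^{u|\xi|}.$$

The function $\Lambda$ is convex and increasing, with $\Lambda(0)=0$ and $\Lambda(u)\le2e^u$ for $u\ge0$. Since $p/b\le(6/M)\cdot\frac12\log p$, we get $\Lambda(p/b)\le12\sqrt p/M$. Therefore

$$\tau_p\le M\exp\big(12/(M\sqrt p)\big)\le M+24/\sqrt p\le M+\epsilon .$$

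This proves (5.3). □

**5.3. Remark.** Let $\epsilon\to0$ slowly with $n$ in Example 5.2. By Proposition 4.1 and Theorem 2.2, the error of uniform half-sampling tends to zero. The error of Efron's bootstrap has lower limit at least $1/2$. So $e_n=o(a_n)$ does not imply (a) in Theorem 4.2.

**5.4. Remark.** We do not know whether the logarithm in Theorem 2.2 is needed when $\mathcal H$ consists of all 1-Lipschitz functions. The implication (a) $\Rightarrow$ (b) in Theorem 4.2 has been proved without a rate. The constants in Section 3 have not been optimized, and we make no claim that $\hat e_n$ can be computed efficiently.
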